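# How small can flows be made? The approximability of keyset flow footprints

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the flow framework of Meyer, Wies, and Wolff, an update can have many incomparable footprints. Their algorithm for finding one is incomplete and has no size guarantee. We study how far it can be improved for keyset flows. The deciding parameter is the *ambiguity* $d$, the largest number of paths along which one key can travel between two nodes.

For finite $d$, we show that the footprints are the vertex covers of a hypergraph whose edges have at most $\max(2,d)$ nodes. This gives a complete algorithm with approximation factor $\max(2,d)$ that makes quadratically many footprint checks. For fixed $d$, no polynomial-time algorithm has a better constant factor, assuming the Unique Games Conjecture and $\mathrm P\ne\mathrm{NP}$.

For unbounded ambiguity and every $0<\varepsilon<1/2$, it is $\Sigma_2^p$-hard to tell whether an update on $n$ nodes has a footprint with at most $n^\varepsilon$ nodes or needs at least $(1-\varepsilon)n$. This holds for deleting one edge from an acyclic graph whose edges test key bits or depend on symbolic mark bits.

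## 1 Introduction

The flow framework [1, 2, 3] lets separation logic express global properties of a heap graph by conditions on single nodes. A proof about an update then stays local, provided one can find a small region that hides the update from the rest of the graph. Meyer, Wies, and Wolff [3] developed a meta theory in which such regions can be recognized, and proposed an algorithm that searches for one. We ask how small a region any efficient algorithm can promise to find.

**Background.** A flow is computed by injecting values into a graph and propagating them along the edges until a least fixed point is reached. In the *keyset flow*, which underlies proofs of concurrent search structures, the values are sets of keys. Each edge lets a certain set of keys pass, its *edgeset* [4]. The flow of a node consists of the keys whose search may visit it.

A *footprint* of an update is a set of nodes that contains the modified ones and maps inflow to outflow in the same way before and after the update. The frame rule takes care of all other nodes. A footprint may have to contain nodes whose edges and flow are unchanged. For example, if a shortcut is deleted, the footprint may need a detour that shows the shortcut was redundant.

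**Choosing a footprint.** Different detours give different footprints, and there need not be a least one [3]. The algorithm of [3] starts at the modified nodes and adds successors for as long as their incoming flow may differ. It can fail although a footprint exists.

Completeness alone is easy to restore, since the whole graph is a footprint whenever any set is. But that answer gives up local reasoning. The real question is how close one can get to a footprint of minimum size. Verification tools have a solver at hand, so the question should also be answered for algorithms that can make NP queries.

**Contributions.** We answer both versions of the question for keyset flows.

1. If the ambiguity is at most $d$, every set of nodes that cannot be framed has a subset of at most $\max(2,d)$ nodes that cannot be framed (Theorem 1). A simple complete algorithm therefore has approximation factor $\max(2,d)$. For acyclic lists and trees, the factor is two.
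2. The bound is exact for every $d$. Up to five extra nodes, every $\max(2,d)$-uniform vertex cover instance is a footprint instance of ambiguity at most $d$ (Theorem 2). Under the Unique Games Conjecture, improving the factor is NP-hard.
3. For fixed $d$, footprint checks and an NP oracle suffice to find a minimum footprint. For unbounded $d$, with bit tests or symbolic marks on the edges, they cannot achieve the factor $n^{1-\varepsilon}$ in polynomial time unless the polynomial hierarchy collapses (Theorem 3). The whole graph already achieves the factor $n$. This lower bound persists if footprints are replaced by arbitrary frame-preserving sets.

We also show that path-counting flows on acyclic graphs admit the factor two, however many paths there are (Proposition 1). All lower bounds are worst-case statements. We do not claim that the hard graphs occur in practical data structures.

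## 2 Flow Graphs and Footprints

We recall the definitions of [3]. Flow values come from a commutative monoid whose natural order is an $\omega$-cpo and whose addition is continuous. A *flow graph* $h=(X,E,\mathit{in})$ has a finite set of nodes $X\subseteq\mathbb N$, a continuous edge function $E_{(x,y)}$ for all $x\in X$ and $y\in\mathbb N$, and an inflow $\mathit{in}(u,x)$ for all $u\notin X$ and $x\in X$. Its *flow* is the least solution of

$$\mathit{flow}(x)=\sum_{u\notin X}\mathit{in}(u,x)+\sum_{y\in X}E_{(y,x)}(\mathit{flow}(y)).$$

The *outflow* on $(x,v)$ with $v\notin X$ is $E_{(x,v)}(\mathit{flow}(x))$. The *transfer function* $\mathit{tf}(h)$ maps an inflow to the resulting outflow. The *restriction* $h|_Y$ keeps the nodes in $Y$ and their outgoing edges. Its inflow is what these nodes receive in $h$ from outside $Y$, edge by edge.

Two flow graphs *compose* if they are disjoint, the outflow of each into the other equals the inflow expected there, and the flow of their union is the union of their flows. In forming the union, the inflow that the two graphs provide to each other is removed.

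An *update* is a pair $(h_1,h_2)$ with the same nodes $X$ and the same inflow. We write $n=|X|$, and $\mathit{odif}$ for the set of nodes whose outgoing edges differ.

**Definition 1.** Let $Y\subseteq X$ satisfy $h_1|_{X\setminus Y}=h_2|_{X\setminus Y}$.

- $Y$ is a *footprint* if $h_1|_Y$ and $h_2|_Y$ have the same inflow and their transfer functions agree on this inflow and all smaller ones.
- $Y$ is *frame-preserving* if every flow graph that composes with $h_1|_Y$ also composes with $h_2|_Y$.

**Fact 1 ([3]).** For every update and every $Y\subseteq X$:

1. The flow of $h_i|_Y$ is the flow of $h_i$ on $Y$.
2. If $Y$ contains a footprint, then $Y$ is a footprint.
3. $Y$ is a footprint if and only if $\mathit{odif}\subseteq Y$ and $\mathit{tf}(h_1|_Y)(\mathit{in}')=\mathit{tf}(h_2|_Y)(\mathit{in}')$ for all $\mathit{in}'\le h_1|_Y.\mathit{in}$.
4. If $Y$ is a footprint, then it is frame-preserving.

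Items 1, 2, and 4 are the results named Restriction, Footprint Monotonicity, and Frame Preservation in [3]. The nontrivial direction of item 3 is what the proof of their Soundness theorem establishes.

**Keyset flows.** A *keyset flow graph* uses the monoid $\mathbb P(\mathbb Z\cup\{-\infty,\infty\})$ with union. Its edge functions have the form $m\mapsto m\cap S$, and we say that the edge *carries* the keys in $S$. These functions are distributive and decreasing, and addition is idempotent, so all additional assumptions of [3] hold. The label $\lambda_c$ of [3] is the case $S=(c,\infty]$.

**Definition 2.** A keyset update has *ambiguity at most $d$* if, in each of its two graphs, for every key $\kappa$ and all $x,y\in X$, at most $d$ paths from $x$ to $y$ carry $\kappa$ on all their edges. Paths may repeat nodes.

Finite ambiguity permits cycles, as long as no single key can travel around one. The ambiguity is one if the edgesets leaving each node are disjoint and searches terminate from every node.

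A *symbolic* update denotes one concrete update on $X$ for each valuation of its variables. We call a set a footprint, or frame-preserving, if it is so under every valuation. Ambiguity bounds are read in the same way.

## 3 Computing Small Footprints

We first give an algorithm that works for every flow monoid. We then bound its approximation factor and show that the bound is optimal. The proofs are in Appendix A.

### 3.1 Algorithm

**Definition 3.** A set $F\subseteq X$ is *frameable* if $X\setminus F$ is a footprint. An *obstruction* is an inclusion-minimal set that is not frameable.

By Fact 1(2), subsets of frameable sets are frameable. Hence the footprints are exactly the sets that meet every obstruction. They are the vertex covers of the hypergraph of obstructions.

*Example 1.* Let $h_2$ be the path $s\to x\to t\to y$ with inflow $\mathbb Z$ at $s$, and let $h_1$ have the additional edge $s\to t$. All edges carry all keys. The obstructions are $\{s\}$, $\{t\}$, and $\{x,y\}$. A footprint must contain either the detour $x$ or the node $y$ that could observe its absence.

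The algorithm packs disjoint obstructions.

1. If $X$ is not a footprint, report that none exists. Otherwise, set $Y:=\varnothing$.
2. If $Y$ is a footprint, return it.
3. Set $T:=X\setminus Y$. For each $x\in T$ in turn, remove $x$ from $T$ if $T\setminus\{x\}$ is not frameable.
4. Set $Y:=Y\cup T$ and go to step 2.

**Lemma 1 (Packing).** The algorithm makes $O(n^2)$ footprint checks and returns a footprint whenever one exists. If all obstructions have at most $k$ nodes, the result is at most $k$ times as large as a minimum footprint.

*Example 2.* Consider the list $l\to t_1\to t_2\to r\to v$ with inflow $\mathbb Z$ at $l$, where $v\notin X$ and all edges carry all keys. The update redirects $l$ to $r$. The algorithm of [3] moves from $\{l\}$ to $\{l,t_1,r\}$. For inflow at $l$ alone, this candidate sends different outflows to $v$, so that algorithm fails. The packing algorithm finds four singleton obstructions and returns their union.

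### 3.2 Bounding Obstructions

Fix a keyset update and a key $\kappa$. Let $G_i^\kappa$ consist of the edges that carry $\kappa$ in $h_i$ and the *inflow edges* $(u,x)$ with $\kappa\in\mathit{in}(u,x)$. An edge of $G_1^\kappa$ is *live* if it is an inflow edge or its source has $\kappa$ in its $h_1$-flow.

A path *from $e$ to $f$* has first edge $e$, last edge $f$, and all interior nodes in $X$. It is an *$F$-segment* if its interior nodes avoid $F$ and each of its two end nodes lies in $F$ or outside $X$.

**Lemma 2 (Segments).** A set $F\subseteq X\setminus\mathit{odif}$ is frameable if and only if, for every key $\kappa$, every live edge $e$, and every edge $f$, either both or neither of $G_1^\kappa$ and $G_2^\kappa$ have an $F$-segment from $e$ to $f$.

If all edgesets and inflows are given as finite unions of intervals, there are only polynomially many classes of keys. Lemma 2 then gives a polynomial-time footprint check.

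**Theorem 1 (Small Obstructions).** In a concrete or symbolic keyset update of ambiguity at most $d\ge1$, every obstruction has at most $\max(2,d)$ nodes. The packing algorithm therefore has approximation factor $\max(2,d)$.

The proof starts from a segment that exists in only one of the graphs. Every proper subset of the obstruction is frameable, so paths can be copied between the graphs while preserving their visits to that subset. By copying back and forth with different subsets, we obtain as many parallel paths as the obstruction has nodes.

Large obstructions arise because any one of several parallel paths is enough to deliver a key. They disappear if the flow counts paths.

**Proposition 1 (Path Counting).** Consider an update over $(\mathbb N\cup\{\infty\},+,0)$ in which both graphs are acyclic, every edge function is the identity or zero, and the total inflow is finite. Then every obstruction has at most two nodes.

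### 3.3 Optimality

**Theorem 2 (Realization).** Let $d\ge1$ and $k=\max(2,d)$. From a $k$-uniform hypergraph with vertex set $V$, one can compute in polynomial time a concrete keyset update such that:

- its nodes are $V\uplus C$ with $|C|\le5$;
- its ambiguity is at most $d$, and its edgesets and inflows are finite sets or $\mathbb Z$;
- its footprints are exactly the sets $C\cup U$ where $U$ is a vertex cover.

For $d\ge2$, the construction generalizes Example 1 and deletes a single edge. For $d=1$, there are no detours. The update instead exchanges the order in which a key visits two nodes. Neither node notices the exchange alone, but the two together do.

Khot and Regev [5] show that, under the Unique Games Conjecture, vertex cover in $k$-uniform hypergraphs is NP-hard to approximate within any constant below $k$.

**Corollary 1.** Fix $d\ge1$, and consider concrete keyset updates of ambiguity at most $d$ whose edgesets and inflows are finite unions of intervals. Minimum footprints can be approximated within $\max(2,d)$ in polynomial time. Under the Unique Games Conjecture, every smaller constant factor is NP-hard.

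Recent preprints prove the required hardness of vertex cover without the conjecture for $k=2$ [6] and for $k\ge4$ [7]. With them, Corollary 1 needs no conjecture for any $d\ne3$.

## 4 Unbounded Ambiguity

Corollary 1 does not stop a tool that has a solver. For fixed $d$, it can list all obstructions with $n^{O(d)}$ checks and use NP queries to find a minimum vertex cover. We now show that, without a bound on $d$, a solver yields almost nothing in the worst case. The proofs are in Appendix B.

We consider two kinds of input.

- **Bit tests.** The update is concrete. Every edge carries either all integers or those whose $i$-th bit has a given value, as in a binary trie.
- **Symbolic marks.** Every node has a mark, which is a Boolean constant or literal. Its outgoing edges are labeled $\lambda_{-\infty}$ if the mark is true and $\lambda_\infty$ otherwise. This is the labeling used for lists in [3], applied to nodes that store the key $\infty$.

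In both cases, the only inflow is $\mathbb Z$ at one node. Checking a footprint is in coNP: guess the key or valuation and apply Lemma 2. Some succinctness of this kind is needed for our purpose, since an NP oracle finds the optimum whenever checks take polynomial time.

**Theorem 3 (Inapproximability).** Let $0<\varepsilon<1/2$. For keyset updates with bit tests, and likewise for those with symbolic marks, it is $\Sigma_2^p$-hard to distinguish the following cases:

- some footprint has at most $n^\varepsilon$ nodes;
- $X$ is a footprint, but every frame-preserving set has at least $(1-\varepsilon)n$ nodes.

This holds even if the graphs are acyclic, have out-degree at most two, and differ by the deletion of one edge.

In the second case, all footprints are large by Fact 1(4). Using $\varepsilon/3$ in place of $\varepsilon$ gives the following.

**Corollary 2.** Let $0<\varepsilon<1$. Unless the polynomial hierarchy collapses to $\mathrm P^{\mathrm{NP}}$, no polynomial-time algorithm with an NP oracle approximates minimum footprints within $n^{1-\varepsilon}$ on either kind of input.

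**Small rules.** The reduction passes through a covering problem in the style of Umans [8]. A footprint pays for every node that it uses, so we need a large family of formulas, each of which is small.

**Lemma 3 (Rules).** Fix an integer $r\ge2$ and $0<\gamma<1$. From a quantified Boolean sentence $\Phi=\exists w\,\forall z.\,\varphi(w,z)$, one can compute in polynomial time a power of two $q$, larger than any prescribed constant, and $q^r$ formulas $R_a$ in 3-CNF with at most $q^8$ clauses each, such that:

1. The conjunction of all $R_a$ is unsatisfiable.
2. If $\Phi$ is true, some set of at most $q$ of them is unsatisfiable.
3. If $\Phi$ is false, every set of fewer than $(1-\gamma)q^r$ of them is satisfiable.

Each formula is the forwarding rule of one cell in a network of bounded capacity. The network moves *tokens*, which are prefixes of $w$. A token is forwarded $r$ times and then splits into its two extensions. A token of full length must be stored together with a $z$ that falsifies $\varphi$.

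Each token has few permitted destinations. A few rules therefore suffice to drive a true witness $w$ to a contradiction. If $\Phi$ is false, a contradiction can only come from overflowing the cells. We show that the permitted destinations are spread well enough for almost all tokens to escape to cells whose rules are absent, without congesting any cell on the way.

**From rules to flow graphs.** The graph $h_2$ is built as follows.

- A node $s$ receives the inflow $\mathbb Z$ and points to the root of a complete binary tree with $q^r$ leaves, one for each $R_a$.
- The leaf for $R_a$ is the first node of a *chain* of $q^9$ nodes.
- The last node of this chain points to the root of a binary tree with one leaf for each clause of $R_a$.
- Each such leaf is the first of three nodes on a *clause path*, which leads to a common node $t$.
- The node $t$ points to a node $v\notin X$, different from the source of the inflow.

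We repeat literals so that each clause has exactly three. For bit tests, the bits of a key are read as an assignment, and the $j$-th edge of a clause path carries the keys that falsify the $j$-th literal. All other edges carry $\mathbb Z$. For symbolic marks, the $j$-th node of a clause path is marked by the negation of the $j$-th literal, and all other marks are true.

The graph $h_1$ is $h_2$ with an additional edge $s\to t$ that carries all integers.

**Lemma 4 (Rules and Footprints).**

1. If a set of formulas $R_a$ is unsatisfiable, the nodes on the paths from $s$ to $t$ through their chains form a footprint.
2. If $Y$ is frame-preserving, the set of formulas whose chains lie entirely in $Y$ is unsatisfiable.

For the second claim, we build a frame that feeds $Y$ only after a particular key has reached $v$. If $Y$ cannot deliver that key itself, the flow vanishes after the update. Theorem 3 follows because the chains contain almost all nodes.

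## 5 Related Work

The flow framework is due to Krishna, Shasha, and Wies [1]. In the cancellative version of Krishna, Summers, and Wies [2], the footprint consists of the modified nodes and the nodes whose flow changes, so there is nothing to optimize. The choice among footprints arises with the composition of [3], which excludes vanishing flows. That paper observes the lack of a least footprint and the incompleteness of its algorithm. We know of no earlier approximation guarantee or hardness result for these footprints.

The tool plankton [9] tests a neighborhood of the modified nodes. Wolff et al. [10] use an adaptation of the footprint condition to recognize local updates in a shape analysis. Context-aware separation logic [11] avoids large footprints through a proof rule that lets a known context change. Our lower bounds concern the frame rule and do not apply to that rule.

The packing algorithm combines two standard techniques: approximating a vertex cover by disjoint edges, and finding a minimal set for a monotone predicate by deletion (see [12]). Our contribution is the exact bound on the size of obstructions, which determines the quality of the result.

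Umans [8] introduced dispersers as a tool for proving $\Sigma_2^p$-hardness of approximation, for Succinct Set Cover among other problems. Ta-Shma, Umans, and Zuckerman [13] improved the dispersers and the resulting factors. Dick and Umans [14] obtained the factors $n^{1/3-\varepsilon}$ and $n^{1/2-\varepsilon}$ for variants of DNF minimization. Lemma 3 belongs to this line of work and takes from it the idea of encoding a witness by its neighbors in a disperser. We combine that idea with coordinate-wise routing, as in butterfly networks, to keep each formula small. The disperser comes from the extractors of Guruswami, Umans, and Vadhan [15].

## A Proofs of Section 3

**Proof of Lemma 1.** Step 1 is correct by Fact 1(2). During step 3, the set $T$ remains non-frameable. If a node $x$ is kept, then $T\setminus\{x\}$ was frameable at that time, and so are its subsets. Hence the final $T$ is an obstruction. It is nonempty because $X$ is a footprint.

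The obstructions found in different rounds are disjoint. So there are at most $n$ rounds, each with $O(n)$ checks. Every footprint contains at least one node per round, whereas the algorithm adds at most $k$. ∎

**Proof of Lemma 2.** Let $Y=X\setminus F$. The first edge of an $F$-segment is an inflow edge or leaves a node outside $\mathit{odif}$, so it belongs to both graphs. This settles segments with one edge. All longer segments start by entering $Y$ and end by leaving $Y$.

An edge $e$ entering $Y$ is live exactly if $\kappa\in h_1|_Y.\mathit{in}(e)$. Let $\mathit{in}'\le h_1|_Y.\mathit{in}$. By Kleene iteration, $\kappa\in\mathit{tf}(h_i|_Y)(\mathit{in}')(f)$ holds exactly if $G_i^\kappa$ has an $F$-segment to $f$ from an edge $e$ with $\kappa\in\mathit{in}'(e)$.

By Fact 1(3), the condition of the lemma is therefore sufficient. For necessity, take the inflow that consists of the single key $\kappa$ on the single edge $e$. ∎

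**Proof of Theorem 1.** An obstruction of a symbolic update is non-frameable under some valuation, while its proper subsets are frameable under all valuations. It is thus an obstruction of a concrete update, and it suffices to treat those.

*Copying paths.* Let $S$ be frameable. Let $P$ be a path in $G_i^\kappa$ whose first edge is live and whose end nodes lie in $S$ or outside $X$. Cut $P$ at its nodes in $S$ and replace the resulting $S$-segments from left to right, using Lemma 2. Each segment starts with a live edge, because the part before it has a version in $G_1^\kappa$.

We obtain a path in the other graph with the same first and last edge. It visits the same nodes of $S$ in the same order and leaves them by the same edges. We call it an *$S$-copy* of $P$.

*Setup.* Let $T$ be an obstruction with $|T|\ge3$. We will find $|T|$ distinct paths in one graph $G_i^\kappa$ that have a common first edge and a different common last edge. Removing these two edges leaves $|T|$ paths between two nodes of $X$, so $|T|\le d$.

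Every singleton in $T$ is frameable. Hence $T$ avoids $\mathit{odif}$, and by Fact 1(1) its nodes have the same flow in $h_1$ and $h_2$. For edges that leave $T$, liveness can thus be read off either graph.

By Lemma 2, there are a key $\kappa$, a live edge $e$, and an edge $f$ such that one of $G_1^\kappa,G_2^\kappa$ has a $T$-segment $P$ from $e$ to $f$, and the other has none. Call the first graph $G$ and the second $G'$. Neither has a cycle within $X$, since the ambiguity is finite. The path $P$ has at least two edges, since segments with one edge belong to both graphs. In particular, $e\ne f$.

Let $u$ and $v$ be the first and last node of $P$, and let $M=T\setminus\{u,v\}$. For $x\in M$, let $Q_x$ be a $(T\setminus\{x\})$-copy of $P$. This path of $G'$ is not a $T$-segment, so its interior meets $T$ exactly in $x$. Write $Q_x=Q_x^-Q_x^+$, split at $x$. Both parts start with live edges.

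*Case 1: $u,v\notin T$.* Then $M=T$, and the $Q_x$ are the required paths.

*A family of paths in $G$.* In the remaining cases, we construct a path $P_x$ of $G$ from $e$ to $f$ for every $x\in M$.

- If $v\in T$, concatenate a $(T\setminus\{v\})$-copy of $Q_x^-$ with an $\{x,v\}$-copy of $Q_x^+$. The first node of $M$ on the result is $x$.
- If $v\notin T$ and $u\in T$, concatenate a $\{u,x\}$-copy of $Q_x^-$ with a $(T\setminus\{u\})$-copy of $Q_x^+$. The last node of $M$ on the result is $x$.

All sets used for copying are proper subsets of $T$, because $|T|\ge3$. The paths $P_x$ are pairwise distinct. They also differ from $P$, which avoids $M$. This gives $|M|+1$ paths from $e$ to $f$ in $G$.

*Case 2: exactly one of $u,v$ is in $T$.* Then $|M|+1=|T|$, and we are done.

*Case 3: $u,v\in T$.* We have $u\ne v$ by acyclicity, so $|T|=|M|+2$. Since $e$ is live, $G$ has a path $R$ that starts with an inflow edge $e'$ and ends in $u$. Every node of $T$ is reachable from $u$ in $G$, along $P$ or some $P_x$. By acyclicity, the interior of $R$ avoids $T$.

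Let $Q$ be a $(T\setminus\{u\})$-copy of $RP$. Its interior meets $T$ at most in $u$. It does not contain $e$, since otherwise its suffix starting with $e$ would be a $T$-segment of $G'$ from $e$ to $f$.

Let $P'$ be a $\{u,v\}$-copy of $Q$. This is a path of $G$ from $e'$ to $f$. If it visits $u$, it leaves $u$ by the same edge as $Q$, so it does not contain $e$ either. Thus $P'$, $RP$, and the paths $RP_x$ are $|M|+2$ distinct paths from $e'$ to $f$.

The approximation factor follows from Lemma 1. ∎

**Proof of Proposition 1.** Let $G_i$ consist of the identity edges of $h_i$ and the edges with positive inflow. An edge is live if it delivers a positive value in $h_1$. Let $n_i^F(e,f)$ be the number of $F$-segments from $e$ to $f$ in $G_i$.

The transfer function of $h_i|_{X\setminus F}$ is linear, with these numbers as coefficients. As in Lemma 2, a set $F\subseteq X\setminus\mathit{odif}$ is frameable exactly if $n_1^F(e,f)=n_2^F(e,f)$ for all live $e$ and all $f$.

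Suppose that $T$ is an obstruction with $|T|\ge3$. Its singletons are frameable, so $T$ avoids $\mathit{odif}$, and the set $T_+$ of its nodes with positive flow is the same in both graphs. Its pairs are frameable, so both graphs induce the same reachability order on $T_+$. Give the nodes of $T_+$ positions $1,\dots,|T_+|$ consistent with this order. A node outside $X$ has position $0$ when it starts a path and $|T_+|+1$ when it ends one.

Choose a live edge $e$ with source $u$ and an edge $f$ with target $v$ such that $n_1^T(e,f)\ne n_2^T(e,f)$ and the positions of $u$ and $v$ are as close as possible. Pick $x\in T\setminus\{u,v\}$. A path visits $x$ at most once, so

$$n_i^{T\setminus\{x\}}(e,f)=n_i^T(e,f)+\sum_{g,g'}n_i^T(e,g)\,n_i^T(g',f),$$

where $g$ enters $x$ and $g'$ leaves $x$.

The left side does not depend on $i$, so one of the products does. That product is positive for some $i$. Hence $x$ lies in $T_+$, strictly between $u$ and $v$, and $g'$ is live. One of the two factors depends on $i$, contradicting the choice of $e$ and $f$. ∎

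**Proof of Theorem 2.** Give each hyperedge $A$ its own key $\kappa_A\in\mathbb Z$. In both constructions, the only inflow is $\mathbb Z$ at a node $s$, and edges carry only the keys that we specify. Other keys produce no $F$-segments for $F\subseteq V$.

*Case $d\ge2$.* Let $C=\{s,t\}$ and choose $v_A\in A$ for every hyperedge $A$. The key $\kappa_A$ is carried by $(t,v_A)$, and by $(s,x)$ and $(x,t)$ for all $x\in A\setminus\{v_A\}$. This defines $h_2$. The graph $h_1$ also has an edge $(s,t)$ carrying $\mathbb Z$. The ambiguity is at most $d$.

Every footprint contains $s$, whose edges change, and $t$, whose incoming flow on $(s,t)$ changes. Let $F\subseteq V$ and consider $\kappa_A$. The only possible $F$-segment that uses $(s,t)$ consists of the inflow edge, $(s,t)$, and $(t,v_A)$. It is a segment exactly if $v_A\in F$. It then has a counterpart in $h_2$ exactly if some $x\in A\setminus\{v_A\}$ is outside $F$. All other segments belong to both graphs. By Lemma 2, $F$ is frameable exactly if it contains no hyperedge.

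*Case $d=1$.* Order $V$ and let $C=\{s,a_1,a_2,b_1,b_2\}$. For $A=\{u,v\}$ with $u<v$, the key $\kappa_A$ is carried by $(a_1,u)$, $(u,b_1)$, $(a_2,v)$, and $(v,b_2)$. In $h_1$, the edges $(s,a_1)$ and $(b_1,a_2)$ carry $\mathbb Z$. In $h_2$, they are replaced by $(s,a_2)$ and $(b_2,a_1)$. The edges carrying $\kappa_A$ thus form a single path in each graph:

$$h_1:\ s,\,a_1,\,u,\,b_1,\,a_2,\,v,\,b_2\qquad\qquad h_2:\ s,\,a_2,\,v,\,b_2,\,a_1,\,u,\,b_1.$$

The ambiguity is one. Every footprint contains $s,b_1,b_2$, whose edges change, and $a_1,a_2$, whose incoming flow from $s$ changes.

Let $F\subseteq V$ and consider $\kappa_A$. If $F$ contains neither $u$ nor $v$, there are no segments. If it contains one of them, each graph has one segment, with the same first and last edge. If it contains both, only $h_1$ has a segment from the inflow edge to $(a_1,u)$. Again, $F$ is frameable exactly if it contains no hyperedge. ∎

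**Proof of Corollary 1.** The upper bound follows from Lemmas 1 and 2 and Theorem 1.

For the lower bound, suppose that footprints can be approximated within $\rho<k$. By Theorem 2, we obtain a vertex cover of size at most $\rho(\tau+5)$, where $\tau$ is the optimum. Covers of constant size can be found by enumeration. Together, this approximates vertex cover within every constant above $\rho$.

The cited hardness results may use vertex weights. For fixed $k$, these are removed as usual: round them to polynomially bounded integers, replace each vertex by that many copies, and replace each hyperedge by all choices of one copy per vertex. ∎

## B Proofs of Section 4

We use the following case of [15, Theorem 1.5]. For all positive integers $N,\ell$ with $2\ell\le N$ and all $\delta>0$, there is a function

$$\mathrm{Ext}:\{0,1\}^N\times\{0,1\}^{O(\log N+\log(1/\delta))}\to\{0,1\}^\ell,$$

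computable in time polynomial in $N$ and $\log(1/\delta)$, with the following property. If the first argument is uniform on a set of at least $2^{2\ell}$ strings, and the second is uniform and independent, then the output is within statistical distance $\delta$ of uniform. The constants do not depend on $\ell$.

**Proof of Lemma 3.** By padding, assume that $w,z\in\{0,1\}^m$, that $\varphi$ has size at most $m$, and that $m$ is sufficiently large in terms of $r$ and $\gamma$. Let $c$ be a sufficiently large absolute constant, and let $q$ be the least power of two with $q\ge m^{cr}$. Put

$$\theta=\lceil 2r/\gamma\rceil,\qquad \delta=1/\theta,\qquad K=q^2,\qquad [q]=\{1,\dots,q\}.$$

A *token* is a binary string of length at most $m$. Encode tokens injectively by $m+1$ bits and apply the extractor with $\ell=\log_2q$. Let $\Gamma(u)\subseteq[q]$ be the set of outputs for token $u$ over all seeds. Its size and the time to compute it are $m^{O(1)}$, with an exponent independent of $c$ and $r$. The extractor property implies:

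> (∗) If $U\subseteq[q]$ and $|U|>\delta q$, then fewer than $K$ tokens $u$ satisfy $\Gamma(u)\cap U=\varnothing$.

*The rules.* An *address* is an element of $[q]^r$. We write $a[j\mapsto x]$ for $a$ with its $j$-th coordinate replaced by $x$. An *item* is a pair $(u,j)$ of a token and a number $0\le j\le r$.

Each address has a *cell* with $q^3$ slots. A slot is either empty or stores an item and a string $z\in\{0,1\}^m$. It is represented by Boolean variables, and invalid encodings count as empty. The rule of address $a$ has four parts.

- **(R0)** If $a=(1,\dots,1)$, then cell $a$ contains $(u,0)$ for the empty token $u$.
- **(R1)** If cell $a$ contains $(u,j)$ with $j<r$, then cell $a[j+1\mapsto x]$ contains $(u,j+1)$ for some $x\in\Gamma(u)$.
- **(R2)** If cell $a$ contains $(u,r)$ with $|u|<m$, then it contains $(u0,0)$ and $(u1,0)$.
- **(R3)** If a slot of cell $a$ stores $(u,r)$ and $z$ with $|u|=m$, then $\varphi(u,z)$ is false.

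A circuit for this rule compares each of $q^3$ slots with at most $rq\cdot q^3$ slots, using $m^{O(1)}$ gates per comparison. Let $R_a$ be its standard 3-CNF encoding, with private variables for the gates. It has $q^7m^{O(1)}\le q^8$ clauses. A set of these formulas is satisfiable exactly if some contents of the cells obey the corresponding rules. For fixed $r$ and $\gamma$, the construction takes polynomial time.

*Claim 1.* If all rules hold, then every item occurs in some cell, by induction. There are more than $2^m$ items but only $q^{r+3}$ slots. This is impossible for large $m$.

*Claim 2.* Let $w$ satisfy $\forall z.\,\varphi(w,z)$. Let $B$ be the union of $\{1\}$ and the sets $\Gamma(u)$ for all prefixes $u$ of $w$. Then $|B|\le m^c$, so $|B^r|\le q$.

Suppose the rules of all addresses in $B^r$ hold. By induction using (R0)–(R2), every item $(u,j)$ with $u$ a prefix of $w$ occurs at an address in $B^r$. For $(w,r)$, this contradicts (R3).

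*Claim 3.* Let $\Phi$ be false, and let $Z\subseteq[q]^r$ satisfy $|Z|<(1-\gamma)q^r$. We fill the cells so that the rules of all addresses in $Z$ hold.

Call an address *open* if it is not in $Z$. Call a word $p\in[q]^j$ with $j<r$ open if more than $2\delta q$ of its extensions by one symbol are open. The empty word is open, since otherwise

$$|Z|\ge(1-2\delta)^rq^r\ge(1-2r\delta)q^r\ge(1-\gamma)q^r.$$

*Routing.* We route tokens in rounds $0,\dots,m$. Round $0$ starts with the empty token at $(1,\dots,1)$. Round $i+1$ starts with $u0$ and $u1$ at address $a$, for every token $u$ that ended round $i$ at an address $a\in Z$.

A round has steps $j=1,\dots,r$, and step $j$ chooses a new $j$-th coordinate for every token. Partition the tokens into *groups* whose addresses agree outside coordinate $j$. Consider a nonempty group $H$, and let $p$ be its common address prefix of length $j-1$. If $p$ is open, let $U$ be the set of symbols $x$ for which $px$ is open. Otherwise, let $U=[q]$. In both cases, $|U|>2\delta q$.

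Process the tokens of $H$ one by one. A symbol is *full* once at least $\theta|H|/q$ of them have chosen it. Token $u$ chooses a symbol in $\Gamma(u)\cap U$ that is not full, if there is one. Otherwise, we call it *stuck*, and it chooses any symbol in $\Gamma(u)$.

At most $\delta q$ symbols ever become full. More than $\delta q$ symbols of $U$ therefore never become full, and $\Gamma(u)$ avoids these for every stuck token $u$. By (∗), fewer than $K$ tokens of $H$ are stuck. Consequently, the number of tokens of $H$ that choose any one symbol is at most

$$\theta|H|/q+K.\tag{1}$$

*Few tokens survive.* A token that is never stuck during a round keeps an open prefix, so it ends outside $Z$. There are $r$ steps with at most $q^{r-1}$ groups each. Hence at most $rKq^{r-1}$ tokens end in $Z$. Every round therefore starts with at most $2rKq^{r-1}\le Kq^r$ tokens.

*No cell overflows.* Fix a round, and let step $0$ denote its start. After step $j$, let $L_j$ be the largest number of tokens at one address. Let $A_j$ be the largest number of tokens with a common address prefix of length $j$, divided by $q^{r-j}$. We have $A_0\le K$ and $A_r=L_r$.

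In step $j$, each address is filled from one group, which has at most $qL_{j-1}$ tokens. By (1),

$$L_j\le\theta L_{j-1}+K.$$

The tokens with a given prefix of length $j-1$ number at most $A_{j-1}q^{r-j+1}$ and form at most $q^{r-j}$ groups. Summing (1) over these groups and dividing by $q^{r-j}$ gives

$$A_j\le\theta A_{j-1}+K.$$

Since $\theta\ge2$, the quantities $L_j+K$ and $A_j+K$ grow by a factor of at most $\theta$ per step. It follows that $L_r=A_r\le2\theta^rK$, regardless of $L_0$. Thus every round starts with $L_0\le4\theta^rK$, and $L_j\le5\theta^{2r}K$ holds throughout.

For every routed token $u$, store $(u,j)$ at the address that $u$ occupies after step $j$. Each cell receives at most

$$(m+1)(r+1)\cdot5\theta^{2r}q^2\le q^3$$

items. Rules (R0)–(R2) hold on $Z$ by construction. Since $\Phi$ is false, every token of length $m$ can be stored with a $z$ that satisfies (R3). ∎

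**Proof of Lemma 4.** We treat both kinds of input together. The *current assignment* is given by the bits of the integer key under consideration, or by the valuation of the marks. A clause path carries the key exactly if the current assignment falsifies the clause. By Lemma 3(1), node $t$ has flow $\mathbb Z$ in $h_2$. Hence $h_1$ and $h_2$ have the same flow.

*Claim 1.* Let $Y$ be the stated set. It contains $s$ and $t$. We apply Lemma 2 to $F=X\setminus Y$. Segments that do not use $(s,t)$ belong to both graphs. A segment that uses $(s,t)$ starts with the inflow edge and ends with $(t,v)$. The current assignment falsifies a clause of one of the chosen formulas. The path through that clause is a counterpart in $h_2$.

*Claim 2.* The restrictions of $h_1$ and $h_2$ to $X\setminus Y$ are equal, so $s,t\in Y$. Suppose some assignment satisfies all formulas whose chains lie in $Y$. Make it the current assignment, and let $\kappa\in\mathbb Z$ be the key under consideration. In the symbolic case, any integer will do. Then $h_2$ has no path from $s$ to $t$ within $Y$ that carries $\kappa$.

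Let $g_i=h_i|_Y$. By Fact 1(1), $g_1$ and $g_2$ have the same inflow, flow, and outflow, and all these values are subsets of $\mathbb Z$. Define a flow graph $h$ on $(X\setminus Y)\cup\{v\}$ whose inflow is the outflow of $g_1$. For $u\in X\setminus Y$ and $y\in Y$, let

$$E_{(v,u)}(m)=\begin{cases}\{\infty\}&\text{if }\kappa\in m,\\ \varnothing&\text{otherwise,}\end{cases}\qquad E_{(u,y)}(m)=\begin{cases}g_1.\mathit{in}(u,y)&\text{if }\infty\in m,\\ \varnothing&\text{otherwise.}\end{cases}$$

These functions are continuous. All other edge functions of $h$ are zero. In $h$, node $v$ receives $\mathbb Z$, so every $u$ receives $\infty$. The outflow of $h$ therefore matches the inflow that $g_1$ and $g_2$ expect from it.

In the union of $g_1$ and $h$, the key $\kappa$ travels along $s,t,v$. Then every $u$ receives $\infty$, the nodes of $Y$ receive their entire inflow, and in turn so do the nodes of $h$. The flow of the union is thus at least the union of the flows. It is not larger, because the union of the flows solves the flow equation. Hence $g_1$ composes with $h$.

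In the union of $g_2$ and $h$, every Kleene approximant satisfies the following invariant:

- no node holds $\infty$;
- $v$ does not hold $\kappa$;
- a node of $Y$ holds $\kappa$ only if a path within $Y$ carries $\kappa$ to it from $s$.

The first condition blocks all edges from $h$ into $Y$, which preserves the third. The third keeps $\kappa$ away from $t$, which preserves the second. The second prevents $\infty$ from being created, which preserves the first.

So $t$ does not receive $\kappa$ in the union, although its flow in $g_2$ is $\mathbb Z$. Hence $g_2$ does not compose with $h$, and $Y$ is not frame-preserving. ∎

**Proof of Theorem 3.** Deciding $\exists w\,\forall z.\,\varphi(w,z)$ is $\Sigma_2^p$-complete. Apply Lemma 3 with $r=\lceil11/\varepsilon\rceil$, $\gamma=\varepsilon/2$, and $q\ge10/\varepsilon$ sufficiently large. Build the update of Section 4. Its graphs are acyclic, have out-degree at most two, and differ in one edge. By Lemmas 3(1) and 4(1), $X$ is a footprint.

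The clause tree and the clause paths of one formula have at most $4q^8$ nodes together. The top tree has fewer than $q^r$ inner nodes. Hence

$$q^{r+9}\le n\le(1+5/q)\,q^{r+9}.$$

If the sentence is true, Lemmas 3(2) and 4(1) give a footprint of size at most

$$2+q\,(r\log_2q+q^9+4q^8)\le q^{11}\le n^\varepsilon.$$

If it is false, Lemmas 3(3) and 4(2) show that every frame-preserving set contains at least $(1-\gamma)q^r$ complete chains. Its size is therefore at least

$$(1-\gamma)\,q^{r+9}\ge(1-\gamma)(1-5/q)\,n\ge(1-\varepsilon)\,n.\qquad\blacksquare$$
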